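# Tight Sampling Rates for Finding a Near-Minimum Weakly Connected Dominating Set in Dense Stochastic Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of vertices is a weakly connected dominating set (WCDS) if the edges that meet it form a connected spanning sub-graph. When the vertex weights have unknown distributions, a light WCDS must be found by sampling. Akbari Torkestani and Meybodi reported that adaptive sampling needs far fewer samples than the standard sampling method, especially on dense random geometric graphs. In this paper, the largest possible saving on these graphs is determined, in the worst case over weight distributions on [0,1]. Let $n$ uniform random points of a fixed $d$-dimensional cube of side at least 3 be joined when their distance is at most 1. The expected weight of the output must be within an additive $\varepsilon\le 1/\ln^2 n$ of the minimum. With probability tending to one, in the plane the best non-adaptive method needs $\Theta(n^{4/3}/\varepsilon^2)$ samples, and the best adaptive algorithm needs $\Theta(n/\varepsilon^2)$. The optimal saving is thus of order $n^{1/3}$. It is of order $\sqrt n/\ln n$ for $d=3$ and $n^{2/(d+1)}$ for each fixed $d\ge4$. Only samples are counted, and running time is not restricted.

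*Keywords:* Weakly connected dominating set; stochastic graph; random geometric graph; adaptive sampling; lower bound.

## 1. Introduction

Weakly connected domination was studied by Dunbar et al. [2], and Chen and Liestman [3] applied it to the clustering of wireless ad hoc networks. Since the cost of using a node varies with time, Akbari Torkestani and Meybodi [1] introduced a version in which the vertex weights are random variables with unknown distributions. They proposed five learning automata-based algorithms and compared their sampling rates with that of the standard sampling method (SSM). Their scalability experiments use random points of a $100\times100$ square, joined at distance at most 20. On these graphs, the reported advantage of their best algorithm grows with the number of vertices. How fast such an advantage can grow is not addressed there.

The problem is an instance of combinatorial pure exploration, which was later formulated by S. Chen et al. [4]. L. Chen et al. [5] gave nearly optimal bounds for exact identification in terms of the unknown mean weights. For additive error $\varepsilon$ and solutions of size at most $k$, the guarantees of Ref. 4 and of Ben-David and Sabato [6] are of order $nk^2/\varepsilon^2$ in the worst case, up to logarithms. This is also the general bound for uniform sampling. When a single item is to be chosen, adaptivity saves only a logarithmic factor in the worst case (see Refs. 7 and 8). The closest result to ours is due to Maiti, Xu and Jamieson [8]. They obtained a polynomial worst-case saving in linear bandits, for a specially constructed union of Euclidean balls. Their algorithm measures linear combinations of the unknown parameters.

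None of these results determines the saving when single vertices are sampled from the graphs of Ref. 1. There the largest minimal WCDS has order $n^{1/3}$ vertices (Appendix A), so the general bound is about $n^{5/3}/\varepsilon^2$ with or without adaptivity. In this paper, both optimal sampling rates are found up to constant factors, in every fixed dimension $d\ge2$. They are listed in Table 1. The first row covers the geometry of Ref. 1.

**Table 1.** Orders of the optimal worst-case sampling rates, multiplied by $\varepsilon^2$, for weights in [0,1] and expected additive error $\varepsilon\le1/\ln^2n$. They hold with probability tending to one over the graph.

| Dimension | SSM, and best non-adaptive method | Best adaptive algorithm | Saving |
|---|---|---|---|
| $d=2$ | $n^{4/3}$ | $n$ | $n^{1/3}$ |
| $d=3$ | $n^{3/2}$ | $n\ln n$ | $\sqrt n/\ln n$ |
| $d\ge4$ | $n^{2d/(d+1)}$ | $n^{2(d-1)/(d+1)}$ | $n^{2/(d+1)}$ |

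Thus a polynomial saving occurs on typical graphs of a natural model, and its order is known exactly. For larger $\varepsilon$, up to a small constant, the non-adaptive rate is unchanged and the adaptive rate is determined within a factor $O(\ln^2n)$. The results are asymptotic and concern bounded weights. They make no claim about the particular exponential weights simulated in Ref. 1.

Several known ideas are used. Lemma 2 is a weighted analogue, for unions of balls, of Dudley's approximation of convex bodies [9]. The volume estimate in Lemma 3 goes back to Kneser [10], and Lemma 4 uses the container idea of Kleitman and Winston [11]. The scale $n^{1/3}$ is familiar from the work of Valtr [12] and Bárány [13] on random points in convex position. The updating rule of our algorithm uses the square-root regularizer, as in Audibert, Bubeck and Lugosi [14]. Lemma 11 follows Assouad's method [15].

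Section 2 gives the definitions. The adaptive algorithm is described in Sec. 3 and analyzed in Sec. 4. The lower bounds are proved in Sec. 5, and Sec. 6 contains closing remarks. The SSM is analyzed in Appendix A.

## 2. Preliminaries and Definitions

This section fixes the notation and lists the probabilistic facts that are used later.

### 2.1. Dominating sets

Let $G=(V,E)$ be connected. The closed neighborhood of $v$ is $N[v]$, and $N[S]=\bigcup_{v\in S}N[v]$. A set $S$ is *dominating* if $N[S]=V$. Two vertices are *linked* if their closed neighborhoods meet. The edges meeting $S$ form the union of the stars centered in $S$. Hence a dominating set is a WCDS if and only if it is connected under the link relation.

A set $R$ *covers* a vertex $v$ if $N[v]\subseteq N[R]$. For a vector $w$ indexed by $V$, we write $w(S)=\sum_{v\in S}w_v$, and $\mathrm{OPT}(w)$ is the minimum of $w(S)$ over all WCDSs.

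### 2.2. Stochastic graph and sampling rate

Each vertex $v$ carries an unknown distribution on [0,1] with mean $\mu_v$. An algorithm knows $G$, draws independent samples from vertices of its choice, and returns a WCDS $S$. It is *$\varepsilon$-accurate* on $G$ if
$$\mathbb E\,\mu(S)\le \mathrm{OPT}(\mu)+\varepsilon$$
for every choice of the distributions. Its *sampling rate* is the supremum, over the distributions, of its expected total number of samples.

Let $M_{\rm ad}(\varepsilon)$ be the infimum of the sampling rates of all $\varepsilon$-accurate algorithms. Let $M_{\rm non}(\varepsilon)$ be the infimum over *non-adaptive* algorithms. These fix the number of samples of each vertex, possibly at random, before seeing any sample.

The SSM of Ref. 1 estimates each vertex separately by a confidence interval. We use this name for the version in which all vertices receive the same predetermined number of samples, and we denote its best rate by $M_{\rm std}(\varepsilon)$. Clearly $M_{\rm ad}\le M_{\rm non}\le M_{\rm std}$.

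### 2.3. Dense random geometric graphs

Fix $d\ge2$ and $L\ge3$. The vertices are $n$ independent uniform points of $Q=[-L/2,L/2]^d$. Two vertices are adjacent if their Euclidean distance is at most 1. After scaling, Ref. 1 has $d=2$ and $L=5$.

The closed ball with center $x$ and radius $r$ is $B(x,r)$. The letters $c,C$ denote positive constants that depend only on $d$ and $L$ and may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$. We assume that $n$ is large, and *whp* means with probability tending to one over the positions of the vertices. Put
$$\kappa=n^{\frac{d-1}{d+1}},\qquad \beta=\frac2{d-1},\qquad H=\begin{cases}n,&d=2,\\ n\ln n,&d=3,\\ \kappa^2,&d\ge4.\end{cases}$$
Then
$$n\kappa^{-\beta}=\kappa,\qquad \sum_{j\ge0:\;2^j<2\kappa}n\,2^{j(1-\beta)}\asymp H. \tag{1}$$

Let $\alpha=10^{-3}$, and partition $Q$ into a constant number $q$ of congruent cubes of diameter at most $\alpha$, called *cells*. Whp every cell contains a vertex. This is assumed in all statements about $G$ below. In particular, $G$ is connected.

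### 2.4. Probabilistic tools

The *transcript* of an algorithm consists of its internal randomness and its observations. Let $n_v$ be the number of samples it takes from $v$. The following facts are standard [15–17].

**(F1)** Let $P$ and $\tilde P$ be the laws of the transcript under Bernoulli weights with means $\mu$ and $\tilde\mu$. Their Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P\|\tilde P)\le\sum_{v:\,\mu_v\ne\tilde\mu_v}\mathbb E_P[n_v]\,\frac{(\mu_v-\tilde\mu_v)^2}{\tilde\mu_v(1-\tilde\mu_v)}.$$

**(F2)** The divergence is jointly convex. For every event $A$,
$$|P(A)-\tilde P(A)|\le\sqrt{\mathrm{KL}(P\|\tilde P)/2},\qquad \Big(\sqrt{P(A)}-\sqrt{\tilde P(A)}\Big)^2\le \mathrm{KL}(P\|\tilde P).$$

**(F3)** (Bernstein) Let $\tau\ge0$. The average of $m$ independent variables in [0,1] with mean $\mu$ differs from $\mu$ by more than $(\mu+\tau)/2$ with probability at most $2e^{-m(\mu+\tau)/10}$.

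**(F4)** (McDiarmid) Suppose that a function of $n$ independent variables changes by at most $D$ when one variable changes. Then it differs from its mean by more than $x$ with probability at most $2e^{-2x^2/(nD^2)}$.

## 3. The Proposed Algorithm

The algorithm relies on the following property of $G$. Lemma 5 shows that it holds whp, with a constant $C_0$.

**Covering property.** For every $U\subseteq V$ and all real numbers $k_v\ge1$ $(v\in U)$, there is a set $R\subseteq U$ such that

- **(a)** $\sum_{v\in R}1/k_v\le C_0$;
- **(b)** $R$ covers every $v\in U$ with $k_v\ge\kappa$;
- **(c)** for every $k\ge1$, at most $C_0nk^{-\beta}$ vertices $v\in U$ with $k_v\ge k$ are not covered by $R$.

The property is useful because a minimum WCDS cannot spend much on vertices that are covered by a light set. The algorithm first estimates the weights roughly. It then uses the property to restrict the candidate WCDSs, and finally learns among the candidates by updating a probability vector. Let $0<\varepsilon\le1$.

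**Step 1. Rough estimation of the weights**

Set $A_0=V$. For $j=0,1,\dots$, while $A_j\neq\emptyset$, do the following with $\tau_j=\varepsilon/(2^j\ln n)$.

1. Take $\lceil40\tau_j^{-1}\ln(n/\varepsilon)\rceil$ fresh samples of each $v\in A_j$, and let $\hat\mu_v$ be their average. Call $v$ *heavy* if $\hat\mu_v\ge\tau_j$.
2. Apply the covering property to the non-heavy vertices of $A_j$, with $k_v=2^j$, and call the resulting set $R_j$.
3. Let $A_{j+1}$ consist of the non-heavy vertices of $A_j$ that $R_j$ does not cover. Every other $v\in A_j$ *leaves* at stage $j$, with the estimate $a_v=\min\{1,2(\hat\mu_v+\tau_j)\}$.

**Step 2. Formation of the candidate WCDSs**

Set $D_1=V$. For $\lambda=\frac12,\frac14,\dots$, apply the covering property to $U_\lambda=\{v:a_v\le\lambda\}$, with $k_v=\lambda/a_v$. Call the resulting set $R^\lambda$, and let $D_\lambda$ be the set of vertices of $U_\lambda$ that it covers. Only finitely many $U_\lambda$ are nonempty.

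The *level* $\lambda(v)$ is the smallest $\lambda$ with $v\in D_\lambda$, and $V_\lambda$ is the set of vertices of level $\lambda$. With $C_1=12C_0+60q$, a WCDS $S$ is a *candidate* if
$$a(S\cap V_\lambda)\le C_1\lambda\quad\text{for all }\lambda. \tag{2}$$
If there is no candidate, return $V$. Otherwise let $\mathcal P$ be the convex hull of the indicator vectors of the candidates. Coordinates that vanish on all of $\mathcal P$ are ignored from now on.

**Step 3. Updating the probability vector**

Put
$$m=\lceil H/\varepsilon^2\rceil,\qquad \eta_v=\lambda(v)^{-1/4}m^{-1/2},\qquad \Psi(x)=-2\sum_v\frac{\sqrt{x_v}}{\eta_v}.$$
For $i=1,\dots,m$, let $x_i$ minimize $\Phi_i(x)=\Psi(x)+\sum_{j<i}\langle\ell_j,x\rangle$ over $\mathcal P$. Choose at most one vertex, taking $v$ with probability
$$p_{i,v}=\frac{x_{i,v}\,a_v}{4C_1\sqrt{\lambda(v)}}. \tag{3}$$
By Eq. (2), these probabilities sum to at most $\frac14\sum_\lambda\sqrt\lambda<1$. If $v$ is chosen, take one sample $X$ of it and set $\ell_{i,v}=X/p_{i,v}$. All other coordinates of $\ell_i$ are zero.

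**Step 4. Output**

Return a random candidate whose expected indicator vector is $\frac1m\sum_i x_i$.

## 4. Convergence Results

In this section we bound the error and the sampling rate of the proposed algorithm.

**Theorem 1.** *Whp, for all $0<\varepsilon\le1$,*
$$M_{\rm ad}(\varepsilon)\le CH\left(\frac1{\varepsilon^2}+\frac{\ln^2n}{\varepsilon}\right).$$

**Proof.** The argument has three parts. First, weak connectivity is reduced to keeping a bounded number of vertices (Lemma 1). Next, the covering property is established (Lemmas 2–5). Finally, Steps 1, 2 and 3 are analyzed in turn (Lemmas 6–8). The proof is completed after these lemmas.

**Lemma 1.** *Every WCDS $S$ has a subset $K$ of at most $4q$ vertices, called a skeleton, such that every dominating set containing $K$ is a WCDS. Moreover, some WCDS has at most $5q$ vertices.*

**Proof.** Contract the link graph on $S$ by cells, and take a spanning tree of the result. Put in $K$ the two ends of one link for each tree edge, and one vertex of $S$ from each cell that meets $S$. Also mark one vertex in every cell, and put in $K$ a vertex of $S$ that dominates it.

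Vertices of the same cell are adjacent, so $K$ is connected under links. Every vertex is linked to $K$ through the marked vertex of its cell. This proves the first claim. For the second, add the marked vertices to a skeleton of $V$. ∎

**Lemma 2.** *Let $U\subset 2Q$ be finite, and let $s_u\in(0,\frac12]$ for $u\in U$. There is $R\subseteq U$ with $\sum_{u\in R}s_u^{d-1}\le C$ and*
$$\bigcup_{u\in U}B\big(u,\sqrt{1-s_u^2}\big)\subseteq\bigcup_{u\in R}B(u,1).$$

**Proof.** By splitting $U$ into a bounded number of parts, we may assume that its diameter is at most $\frac12$. Let $\Omega$ be the union on the left, and fix $o\in U$. Every point of $\Omega$ lies on a segment from $o$ to $\partial\Omega$, and every $B(u,1)$ contains $o$. Hence it suffices to cover $\partial\Omega$.

Consider the pairs $(u,y)$ with $u\in U$, $y\in\partial\Omega$ and $|y-u|^2=1-s_u^2$. Every boundary point occurs in such a pair. For two pairs $(u,y)$ and $(\tilde u,\tilde y)$, put
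$$w=y-u,\qquad \tilde w=\tilde y-\tilde u,\qquad f=\tilde u-u,\qquad g=\tilde y-y.$$
The midpoints of the pairs differ by $(f+g)/2$. Let $D$ be the length of this vector. No boundary point is interior to one of the balls forming $\Omega$, so
$$|\tilde y-u|^2-|w|^2=|g|^2+2\langle g,w\rangle\ge0,\qquad |y-\tilde u|^2-|\tilde w|^2=|g|^2-2\langle g,\tilde w\rangle\ge0. \tag{4}$$
Since $\tilde w-w=g-f$, these two quantities sum to $2\langle f,g\rangle\le2D^2$. Thus each is at most $2D^2$. Also $\langle f,g\rangle\ge0$, which gives $|g|\le2D$ and $|\tilde w-w|\le 2D$.

Select pairs greedily. A pair is available if its midpoint is at distance more than $s_{\tilde u}/2$ from the midpoint of every previously selected pair $(\tilde u,\tilde y)$. Always select an available pair with the largest $s_u$. The process stops because the midpoints are bounded. Let $R$ consist of the first entries of the selected pairs.

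Every pair $(u,y)$ has a selected pair with $D\le s_{\tilde u}/2$. For that pair, $|y-\tilde u|^2\le1-s_{\tilde u}^2+2D^2\le1$. Hence $\partial\Omega$ is covered.

Two distinct selected pairs satisfy $D>\max(s_u,s_{\tilde u})/2$. For them, the identity
$$s_u^2-s_{\tilde u}^2=|\tilde w|^2-|w|^2=2\langle g-f,w\rangle+|g-f|^2$$
gives $|\langle g-f,w\rangle|\le4D^2$. The first quantity in Eq. (4) lies in $[0,2D^2]$, so $|\langle g,w\rangle|\le2D^2$. Therefore $|\langle (f+g)/2,w\rangle|\le4D^2$.

Split the selected pairs into a bounded number of classes, in each of which the midpoints have diameter at most $1/20$. Fix a class, and let $w_0$ be the vector $y-u$ of one of its pairs. Within the class $|w-w_0|\le1/10$, so
$$|\langle(f+g)/2,w_0\rangle|\le4D^2+D/10\le0.3D.$$
As $|w_0|\ge\sqrt3/2$, the projections of the two midpoints on $w_0^\perp$ are at least $D/2$ apart. The $(d-1)$-dimensional balls of radii $s_u/8$ about these projections are therefore disjoint, and they lie in a unit ball. Comparing volumes gives $\sum s_u^{d-1}\le8^{d-1}$ in each class. ∎

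A finite set $U\subset Q$ is called *$t$-thin* if there is a closed set $Y\subseteq\mathbb R^d$ with $1-t\le\operatorname{dist}(u,Y)\le1$ for all $u\in U$. The property is preserved by passing to a subset and by increasing $t$.

**Lemma 3.** *To each finite $R\subset Q$ and each $0<t\le\frac14$ one can assign a region $Z(R,t)$ of volume at most $Ct$, with the following property. Every $t$-thin set $U$ has a subset $R$ with $|R|\le Ct^{-1/\beta}$ and $U\subseteq Z(R,t)$.*

**Proof.** Put $Y_R=\{y:\operatorname{dist}(y,R)\ge1-t\}$ and
$$Z(R,t)=\{z\in Q:1-3t\le\operatorname{dist}(z,Y_R)\le1\}.$$

Let $Y$ witness that $U$ is $t$-thin. Apply Lemma 2 to $U/(1-2t)$ with all $s_u=\sqrt t$, and scale back. This gives $R\subseteq U$ of the stated size such that
$$B(u,1-3t)\subseteq\bigcup_{x\in R}B(x,1-2t)\quad\text{for all }u\in U.$$
The union on the right misses $Y_R$, and $Y\subseteq Y_R$. Hence $U\subseteq Z(R,t)$.

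To bound the volume, let $W$ be the part of $Y_R$ within distance 1 of $Q$, and let $W^\rho$ be its closed $\rho$-neighborhood. For $z\in W^1$ choose a nearest point $\pi(z)\in W$. Nearest points satisfy $\langle\pi(z)-\pi(\tilde z),z-\tilde z\rangle\ge0$. Thus, for $0<\rho<1$, the map $z\mapsto\rho z+(1-\rho)\pi(z)$ sends $W^1$ into $W^\rho$ and multiplies distances by at least $\rho$. Its inverse is $(1/\rho)$-Lipschitz, so $\operatorname{vol}W^\rho\ge\rho^d\operatorname{vol}W^1$.

Since $Z(R,t)\subseteq W^1\setminus W^\rho$ for every $\rho<1-3t$, its volume is at most $3dt\operatorname{vol}W^1\le Ct$. ∎

**Lemma 4.** *Whp the following statements hold.*

1. *For all $0\le t\le\frac14$, every $t$-thin subset of $V$ has at most $C(nt+\kappa)$ elements.*
2. *At most $e^{C\kappa}$ subsets of $V$ are $0$-thin.*

**Proof.** Let $t_i=4^{-i}$, and let $J$ be the least index with $t_J\le\kappa/n$. A *chain* is a sequence $R_1,\dots,R_j$ of disjoint vertex sets, with $1\le j\le J$, such that

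- $R_i$ obeys the size bound of Lemma 3 for $t_i$, and
- $R_i\subseteq Z(R_{i-1},t_{i-1})$ for $i\ge2$.

Its *container* is $R_1\cup\dots\cup R_j\cup(V\cap Z(R_j,t_j))$. Every $t_j$-thin set $U\subseteq V$ lies in the container of a chain of length $j$. To see this, obtain $R_i$ by applying Lemma 3 to $U\setminus(R_1\cup\dots\cup R_{i-1})$ with $t=t_i$.

The size bound for $R_i$ is some $k_i\le C\kappa2^{i-J}$, and $nt_i\le\kappa4^{J-i}$. Exposing the positions in $R_1,R_2,\dots$ in order shows that the expected number of chains of length $j$ is at most
$$\prod_{i\le j}\ \sum_{0\le l\le k_i}\frac{(Cnt_i)^l}{l!}.$$
Use $\sum_{l\le k}x^l/l!\le\xi^{-k}e^{\xi x}$, valid for $0<\xi\le1$, with $\xi=16^{i-J}$. The logarithm of the product is then at most
$$C\kappa\sum_{i\le J}\big((J-i)2^{i-J}+4^{i-J}\big)\le C\kappa.$$
So the expected number of all chains is at most $e^{C_2\kappa}$ for a constant $C_2$. Whp their number is at most $e^{2C_2\kappa}$.

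Condition on the positions of the vertices of a chain. The number of other vertices in $Z(R_j,t_j)$ is binomial with mean at most $Cnt_j$, and $nt_j\ge\kappa/4$. By Chernoff's bound, it exceeds a sufficiently large constant times $nt_j$ with probability at most $e^{-2C_2\kappa}$. The expected number of chains for which this happens tends to zero.

Since $\sum_i k_i\le C\kappa$, whp every container of a chain of length $j$ has at most $Cnt_j$ vertices. Statement 1 follows by taking the largest $j\le J$ with $t_j\ge t$. Statement 2 follows by counting the subsets of the containers with $j=J$. ∎

**Lemma 5.** *Whp $G$ has the covering property.*

**Proof.** Apply Lemma 2 with $s_v=\frac12k_v^{-1/(d-1)}$. The resulting set $R$ has $\sum_{v\in R}1/k_v\le C$. Let $Y=V\setminus N[R]$. A vertex $v\in U$ that is not covered by $R$ satisfies
$$1-s_v^2\le\sqrt{1-s_v^2}\le\operatorname{dist}(v,Y)\le1.$$
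Hence the uncovered vertices with $k_v\ge k$ form a $(k^{-\beta}/4)$-thin set. By Lemma 4, there are at most $C(nk^{-\beta}+\kappa)$ of them. By Eq. (1), this is at most $Cnk^{-\beta}$ for $k\le\kappa$.

Add to $R$ the uncovered vertices with $k_v\ge\kappa$. There are at most $C\kappa$ of these, so the sum in (a) increases by at most $C$. Now (a), (b) and (c) all hold. ∎

Call Step 1 *successful* if $|\hat\mu_v-\mu_v|\le(\mu_v+\tau_j)/2$ at every stage $j$ and for every $v\in A_j$. For the analysis, put $\nu_v=\mu_v$ if $v$ leaves as a heavy vertex. Put $\nu_v=\mu_v+\tau_j$ if it leaves at stage $j$ as a non-heavy vertex.

**Lemma 6.** *Step 1 takes at most $CH\varepsilon^{-1}\ln n\ln(n/\varepsilon)$ samples, and it is successful with probability at least $1-\varepsilon/n$. If it is successful, then*
$$\mu_v\le\nu_v\le a_v\le12\nu_v\ \text{ for all }v,\qquad \mathrm{OPT}(\nu)\le\mathrm{OPT}(\mu)+C\varepsilon. \tag{5}$$

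**Proof.** By (b), only stages with $2^j<2\kappa$ occur. By (c), $|A_j|\le Cn2^{-\beta j}$. Equation (1) gives the number of samples, and (F3) with a union bound gives the probability.

Suppose that Step 1 is successful and that $v$ leaves at stage $j$. Then
$$\mu_v+\tau_j\le2(\hat\mu_v+\tau_j)\le3(\mu_v+\tau_j).$$
If $v$ is heavy, this implies $\tau_j\le3\mu_v$. Otherwise it implies $\nu_v\le4\tau_j\le1$. The first part of Eq. (5) follows in both cases.

Let $S$ be a minimum WCDS for $\mu$, with skeleton $K$. Take the union of $K$, the heavy vertices of $S$, and all the sets $R_j$. Every omitted vertex of $S$ is covered by some $R_j$, so this union is a WCDS by Lemma 1. The vertices of $R_j$ leave at stage $j$ as non-heavy vertices, and $|R_j|\le C_02^j$. The $\nu$-weight of the union is therefore at most
$$\mu(S)+4q\tau_0+\sum_j4C_02^j\tau_j\le\mu(S)+C\varepsilon. \qquad ∎$$

**Lemma 7.** *Every $x\in\mathcal P$ satisfies*
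$$\sum_{v\in V_\lambda}\sqrt{x_v}\le C\sqrt H\quad\text{for all }\lambda. \tag{6}$$
*If Step 1 is successful, then a minimum WCDS $S^*$ for $\nu$ is a candidate.*

**Proof.** A vertex of $V_\lambda$ either has $a_v>\lambda/2$, or belongs to $U_{\lambda/2}$ and is not covered by $R^{\lambda/2}$. Group the vertices of the second kind by the dyadic size of $\lambda/(2a_v)$. By (b), (c) and Eq. (1),
$$\sum_{v\in V_\lambda}\frac\lambda{a_v}\le2n+\sum_{j\ge0:\;2^j<\kappa}2^{j+2}C_0n2^{-\beta j}\le CH.$$
By Eq. (2), $\sum_{v\in V_\lambda}x_va_v/\lambda\le C_1$. The Cauchy–Schwarz inequality now gives Eq. (6).

Suppose that Step 1 is successful, and let $K$ be a skeleton of $S^*$. For $\lambda<1$, remove $(S^*\cap D_\lambda)\setminus K$ from $S^*$ and add $R^\lambda$. The result is a WCDS by Lemma 1. The optimality of $S^*$ gives
$$\nu\big((S^*\cap D_\lambda)\setminus K\big)\le\nu(R^\lambda)\le a(R^\lambda)\le C_0\lambda.$$
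Every vertex of $D_\lambda$ has $a_v\le\lambda$, so $a(S^*\cap V_\lambda)\le(12C_0+4q)\lambda$. For $\lambda=1$, Lemma 1 gives $a(S^*)\le12\nu(S^*)\le60q$. Thus Eq. (2) holds. ∎

**Lemma 8.** *Conditionally on any successful outcome of Step 1, the output $S$ satisfies $\mathbb E\,\mu(S)\le\mu(S^*)+C\varepsilon$.*

**Proof.** All retained coordinates of $x_i$ are positive, since the square root has infinite slope at zero. The first-order optimality condition at $x_i$ gives, for $y\in\mathcal P$,
$$\Phi_i(y)-\Phi_i(x_i)\ge\sum_v\frac{(\sqrt{y_v}-\sqrt{x_{i,v}})^2}{\eta_v\sqrt{x_{i,v}}}.$$
For numbers $\ell,y\ge0$ and $x,\eta>0$, we have
$$\ell(x-y)\le2\ell\sqrt x\,|\sqrt x-\sqrt y|\le\eta x^{3/2}\ell^2+\frac{(\sqrt x-\sqrt y)^2}{\eta\sqrt x}.$$
Together these yield
$$\min_{\mathcal P}\Phi_{i+1}\ge\min_{\mathcal P}\Phi_i+\langle\ell_i,x_i\rangle-\sum_v\eta_vx_{i,v}^{3/2}\ell_{i,v}^2.$$
Sum over $i$, evaluate $\Phi_{m+1}$ at the indicator $x^*$ of $S^*$, and use $\Psi\le0$. We obtain
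$$\sum_i\langle\ell_i,x_i-x^*\rangle\le-\Psi(x_1)+\sum_{i,v}\eta_vx_{i,v}^{3/2}\ell_{i,v}^2. \tag{7}$$

Given the past, $\mathbb E\,\ell_{i,v}=\mu_v$. By Eqs. (3) and (5),
$$\mathbb E\,\ell_{i,v}^2\le\mu_v/p_{i,v}\le4C_1\sqrt{\lambda(v)}/x_{i,v}.$$
By Eq. (6), each of the two terms on the right of Eq. (7) has expectation at most $C\sqrt{mH}\sum_\lambda\lambda^{1/4}\le C\sqrt{mH}$. Dividing by $m$ proves the lemma. ∎

We now return to Theorem 1. If Step 1 is successful, then $\mu(S^*)\le\mathrm{OPT}(\nu)\le\mathrm{OPT}(\mu)+C\varepsilon$, and Lemma 8 applies. A failure adds at most $n\cdot\varepsilon/n$ to the expected weight. Hence the algorithm is $C\varepsilon$-accurate.

The number of samples is at most $m$ plus the bound in Lemma 6, and $\ln n\ln(n/\varepsilon)\le2\ln^2n+1/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof of Theorem 1. ∎

## 5. Lower Bounds

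In this section we prove two lower bounds. The first concerns methods that fix their samples in advance. The second concerns all algorithms, including every scheme based on learning automata. Below, $\varepsilon_0>0$ is a small constant depending only on $d$ and $L$.

**Theorem 2.** *Whp, $M_{\rm non}(\varepsilon)\ge cn\kappa/\varepsilon^2$ for all $0<\varepsilon\le\varepsilon_0$.*

**Theorem 3.** *Whp, $M_{\rm ad}(\varepsilon)\ge cH/\varepsilon^2$ for all $0<\varepsilon\le\varepsilon_0$.*

Both proofs start from the same construction. We find many flat sets $T$ such that, when the vertices outside $N[T]$ have weight zero, the WCDS problem reduces to dominating $T$ (Lemmas 9 and 10). Hard distributions are then placed on $N[T]$.

Write $x=(x',x_d)$ with $x'\in\mathbb R^{d-1}$, and let $\mathbf e=(0,\dots,0,1)$. Put
$$\|x\|=\max\big(|x'|,\sqrt{|x_d|}\big),\qquad \Pi(x,r)=\{z:\|z-x\|\le r\}.$$
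The function $\|\cdot\|$ satisfies the triangle inequality, and the volume of $\Pi(x,r)$ is a constant times $r^{d+1}$. Let $\sigma=(A/n)^{1/(d+1)}$, where $A$ is a large constant. A vertex $t$ with $|t|\le\alpha$ is *good* if

- **(G1)** $\Pi(t,\sigma)$ contains no other vertex, and
- **(G2)** for all $r\in[\sigma,\frac1{10}]$ and $x\in\Pi(t,2r)$, each of the two sets $\Pi(x\pm\mathbf e,r/10)$ contains a vertex.

**Lemma 9.** *For a suitable constant $A$, whp at least $cn$ vertices are good.*

**Proof.** Take the points of $B(0,\alpha/2)$ in a grid with horizontal spacing $5\sigma$ and vertical spacing $25\sigma^2$, and call them *sites*. There are at least $cn/A$ sites.

For each site $z$ and each $r=2^i\sigma\le\frac1{10}$ with $i\ge0$, fix an $(r/20)$-net of $\Pi(z,5r)$ with respect to $\|\cdot\|$. By scaling, its size can be bounded in terms of $d$ alone. The sets $\Pi(x\pm\mathbf e,r/20)$, for $x$ in the net, are the *test sets* of $z$ at scale $r$. They lie in $Q$ and miss $\Pi(z,2\sigma)$.

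Say that $z$ *succeeds* if

- $\Pi(z,2\sigma)$ contains exactly one vertex, and this vertex lies in $\Pi(z,\sigma)$; and
- every test set of $z$ at a scale at most $\sigma\ln n$ contains a vertex.

The first condition has probability at least a positive constant depending on $A$. Given it, the other $n-1$ vertices are independent and uniform outside $\Pi(z,2\sigma)$. The second condition then fails with probability at most $\sum_{i\ge0}C\exp(-cA2^{i(d+1)})$, with $c,C$ independent of $A$. Fix $A$ so that this sum is at most $\frac12$. The expected number of succeeding sites is now at least $cn$.

Moving one vertex affects at most $C\ln^{d+1}n$ sites. By (F4), whp at least $cn$ sites succeed. A test set at a scale above $\sigma\ln n$ is empty with probability at most $\exp(-c\ln^3n)$, so whp none of these is empty.

On these events, let $t$ be the vertex of a succeeding site $z$. It satisfies $|t|\le\alpha$ and (G1). Given $r$ and $x$ as in (G2), choose a scale $\tilde r$ with $\tilde r\le r<2\tilde r$. Then $x\in\Pi(z,5\tilde r)$, so each of $\Pi(x\pm\mathbf e,r/10)$ contains a test set. Hence $t$ is good. ∎

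A *row* is a nonempty set $T$ of good vertices with $|t_d-h|\le\sigma^2/100$ for all $t\in T$, where the *height* $h$ is an integer multiple of $\sigma^2/100$. There are at most $C\sigma^{-2}\le Cn/\kappa$ possible heights. Therefore
$$\text{any set of }g\ge1\text{ good vertices contains a row of size at least }cg\kappa/n. \tag{8}$$

**Lemma 10.** *One can assign to each good vertex $t$ two vertices $t^+$ and $t^-$, called its servers, so that all servers are distinct and every row $T$ has the following properties.*

1. *$N[t^+]\cap T=N[t^-]\cap T=\{t\}$ for all $t\in T$.*
2. *A set containing $V\setminus N[T]$ is a WCDS if and only if it dominates $T$.*

**Proof.** Let $r\in[\sigma,\frac1{10}]$ and $\rho=r/10$. Let $y$ be a vertex lying in $\Pi(t_0,r)$ for some good $t_0$. By (G2), there are vertices
$$y^\pm\in\Pi\big(y\pm(1-2\rho^2)\mathbf e,\ \rho\big).$$
Both are adjacent to $y$, because $\rho^2+(1-\rho^2)^2\le1$. We claim that
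$$|y^+-t|>1\quad\text{whenever }\ \|y-t\|\ge r\ \text{ and }\ y_d-t_d\ge-2\rho^2. \tag{9}$$
Indeed, if $|y'-t'|\ge r$, then $|y^+-t|^2\ge81\rho^2+(1-5\rho^2)^2>1$. Otherwise $y_d-t_d\ge100\rho^2$, and the vertical distance alone exceeds 1. The reflected statement holds for $y^-$.

Define the servers by taking $y=t$ and $r=\sigma$. Property 1 follows from (G1), Eq. (9) and its reflection. Since $\|t^\pm-(t\pm\mathbf e)\|<\sigma/2$, servers of the same sign are distinct by (G1). Servers of opposite signs lie on opposite sides of the hyperplane $x_d=0$.

For property 2, let $O=\{v\in V:|v|>1+\alpha\}$, which is contained in $V\setminus N[T]$. The region $\{x\in Q:|x|\ge\frac54\}$ is path-connected. Each of its points is within $\alpha$ of a vertex of $O$, and each vertex of $O$ is within $\frac14$ of the region. Hence $O$ induces a connected sub-graph. Moreover, every vertex $y$ with $|y|\ge9\alpha$ lies in $N[O]$. If $y\notin O$, a vertex within $\alpha$ of $(1+5\alpha)y/|y|$ is a neighbor of $y$ in $O$.

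We next show that $V\setminus N[T]$ dominates every $y\notin T$. Put $r=\min_{t\in T}\|y-t\|$, which exceeds $\sigma$ by (G1). If $r>\frac1{10}$, then $|y|\ge9\alpha$ and $y\in N[O]$. If $r\le\frac1{10}$ and $y_d\ge h$, then Eq. (9) gives $y^+\notin N[T]$. The case $y_d<h$ is symmetric.

Thus a set that contains $V\setminus N[T]$ and dominates $T$ is dominating, and it contains $O$. Every closed neighborhood contains a vertex of norm at least $9\alpha$, so every vertex is linked to $O$. The set is therefore a WCDS. The converse is immediate. ∎

**Lemma 11.** *Let $T$ be a row of size $k\ge2$, and let $\varepsilon\le\frac18$. There is a random choice of weight distributions under which every $\varepsilon$-accurate algorithm takes, in expectation, at least $k^2/(512\varepsilon^2)$ samples from the servers of $T$.*

**Proof.** Let $\theta=4\varepsilon$, and choose independent uniform signs $\omega_t$ for $t\in T$. Give $t^\pm$ a Bernoulli weight with mean $(1\pm\theta\omega_t)/(2k)$. Give weight 1 to the other vertices of $N[T]$, and weight 0 to $V\setminus N[T]$. By Lemma 10, $\mathrm{OPT}(\mu)\le(1-\theta)/2$.

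From the output $S$, guess each $\omega_t$ as follows. If $S$ contains exactly one server of $t$, guess that this server is the lighter one. Otherwise guess arbitrarily. Then
$$\mu(S)-\mathrm{OPT}(\mu)\ge\frac\theta k\cdot(\text{number of wrong guesses}). \tag{10}$$
Indeed, if $S$ contains a vertex of weight 1, the left side is at least $\frac12\ge\theta$. Otherwise $S$ contains a server of every $t$, and each wrong guess means that it contains the heavier one.

Let $m_t$ be the expected number of samples from $t^+$ and $t^-$ together. Compare the laws of the transcript given $\omega_t=1$ and given $\omega_t=-1$. By (F1) and convexity, their divergence is at most $(8\theta^2/k)\cdot2m_t$. By (F2), the guess of $\omega_t$ is wrong with probability at least $\frac12\big(1-\sqrt{8\theta^2m_t/k}\big)$. Equation (10) and the concavity of the square root give
$$\varepsilon\ge\frac\theta2\Big(1-\sqrt{8\theta^2\textstyle\sum_tm_t/k^2}\Big).$$
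Hence $\sum_tm_t\ge k^2/(32\theta^2)$. ∎

**Proof of Theorem 2.** Consider an $\varepsilon$-accurate non-adaptive algorithm with sampling rate $M$. The expected number $m_t$ of samples at the servers of a good vertex $t$ does not depend on the weights. All servers are distinct, so by Lemma 9 at least half of the good vertices have $m_t\le CM/n$. By Eq. (8), these vertices include a row of size $k\ge c\kappa$. Lemma 11 gives $kCM/n\ge k^2/(512\varepsilon^2)$, and so $M\ge cn\kappa/\varepsilon^2$. ∎

**Proof of Theorem 3.** Fix a row $T$ of height $h$ with $|T|\ge c\kappa$. For $d\ge4$, Lemma 11 proves the theorem. Let $d\in\{2,3\}$. We make WCDSs of many different sizes tie, and then hide slightly lighter vertices at all scales at once. Put
$$b_v=|N[v]\cap T|/|T|.$$
Every WCDS $S$ satisfies $b(S)\ge1$.

*The scales.* Let $r$ range over the powers of two in $[n^{-1/8},\frac14]$. Then $r\ge\sigma$, and
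$$\sum_rnr^{3-d}\asymp H. \tag{11}$$
Tile $\mathbb R^{d-1}$ by half-open grid cubes of side $r$. By (G1), the projections $t'$ of the vertices of $T$ are more than $\sigma$ apart. So a ball of radius $3r$ contains at most $C(r/\sigma)^{d-1}\le Cr^{d-1}|T|$ of them. At most $Cr^{1-d}$ tiles contain a projection. By averaging, the number of tiles containing at least $cr^{d-1}|T|$ projections is of order $r^{1-d}$. Call these tiles *rich*.

For a rich tile $\Delta$, let
$$V_\Delta=\{v\in V:\ v'\in\Delta,\ \ 1-4r^2<v_d-h\le1-2r^2\},$$
and say that its vertices have *scale* $r$. These sets are disjoint over all tiles and scales. The defining boxes lie in $Q$ and belong to a deterministic family of polynomial size. Since $nr^{d+1}\ge\sqrt n$, (F3) shows that whp $|V_\Delta|\asymp nr^{d+1}$ for all of them.

The vertical distance from $v\in V_\Delta$ to any $t\in T$ is between $1-4.5r^2$ and $1-1.5r^2$. If $t'\in\Delta$, then $|v-t|^2\le2r^2+(1-1.5r^2)^2\le1$. Conversely, if $t$ is adjacent to $v$, then $|v'-t'|\le3r$. Hence $b_v\asymp r^{d-1}$.

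*The distributions.* Independently declare each vertex of scale $r$ *cheap* with probability
$$\pi_v=\delta r^{2-2d}/H,$$
where $\delta\le1$ is a small constant. Vertices without a scale are never cheap. For $0<\theta\le\frac12$, give $v$ a Bernoulli weight with mean $(1-\theta)b_v/2$ if it is cheap, and $b_v/2$ otherwise. The estimates above and Eq. (11) give
$$\sum_{v\in V_\Delta}\pi_v\asymp\frac{\delta nr^{3-d}}H,\qquad \sum_v\pi_vb_v\asymp\delta,\qquad \pi_vb_v^2\le\frac CH,\qquad\pi_v\le n^{-1/2}. \tag{12}$$

*The optimum.* Select a cheap vertex $v$ if no other cheap vertex of equal or larger scale has a neighbor in $T$ in common with $v$. At each such scale, the conflicting vertices lie over a bounded number of tiles. By Eqs. (11) and (12), a cheap vertex fails to be selected with probability at most $C\delta$. Fix $\delta$ so that this is at most $\frac12$.

The selected vertices dominate disjoint parts of $T$. Add one server for each remaining vertex of $T$, and add $V\setminus N[T]$. By Lemma 10, this is a WCDS of $b$-weight exactly 1. Therefore, for a constant $c_1>0$,
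$$\mathbb E\,\mathrm{OPT}(\mu)\le\frac12-\frac\theta4\sum_v\pi_vb_v\le\frac12-c_1\theta. \tag{13}$$

*The algorithm.* Consider an $\varepsilon$-accurate algorithm with sampling rate $M$ and output $S$. Let $f_v$ be the conditional probability that $v$ is cheap, given the transcript. Put $\eta=n^{-1/4}$, and let $F_v$ be the event $f_v>\eta$. Since $b(S)\ge1$,
$$\mathbb E[\mu(S)\mid\text{transcript}]=\frac12\sum_{v\in S}b_v(1-\theta f_v)\ge\frac{1-\theta\eta}2-\frac\theta2\sum_vb_vf_v\mathbf 1_{F_v}. \tag{14}$$

For a vertex with a scale, let $P_v^1$ and $P_v^0$ be the laws of the transcript given that $v$ is cheap and given that it is not. Then $\mathbb E[f_v\mathbf 1_{F_v}]=\pi_vP_v^1(F_v)$. Markov's inequality gives $P_v^0(F_v)\le2\pi_v/\eta\le2\eta$. By (F1) and convexity,
$$\mathrm{KL}(P_v^0\|P_v^1)\le2\theta^2b_v\,\mathbb E[n_v\mid v\text{ is not cheap}]\le4\theta^2b_v\,\mathbb E\,n_v.$$
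The last inequality of (F2) now yields $P_v^1(F_v)\le4\eta+8\theta^2b_v\,\mathbb E\,n_v$. By Eq. (12),
$$\sum_v\pi_vb_vP_v^1(F_v)\le C\eta+C\theta^2M/H.$$
Combining this with Eqs. (13) and (14), we obtain
$$\varepsilon\ge\theta\big(c_1-C\eta-C\theta^2M/H\big).$$
Take $\theta=2\varepsilon/c_1$, which is at most $\frac12$ when $\varepsilon_0$ is small. Since $\eta\to0$, it follows that $M\ge cH/\varepsilon^2$. ∎

Theorems 1–3, together with Theorem 4 of Appendix A, give Table 1.

**Corollary 1.** *Fix $d\ge2$ and $L\ge3$. Whp, for all $0<\varepsilon\le1/\ln^2n$,*
$$M_{\rm std}(\varepsilon)\asymp M_{\rm non}(\varepsilon)\asymp\frac{n\kappa}{\varepsilon^2},\qquad M_{\rm ad}(\varepsilon)\asymp\frac H{\varepsilon^2}.$$

**Remark.** Algorithms 2 and 5 of Ref. 1 form only independent sets, and these have at most $q$ vertices. For the weights of Lemma 11 with $k>q$, an independent dominating set must contain a vertex of weight 1. Its error is then at least $\frac12$, whatever the number of samples. An accurate algorithm must therefore allow adjacent dominators.

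## 6. Conclusion

In this paper, the best possible worst-case saving of adaptive sampling was determined for the stochastic WCDS problem on dense random geometric graphs, with weights in [0,1] and expected additive error $\varepsilon\le1/\ln^2n$. In the plane, the sampling rate of the SSM can be reduced by a factor of order $n^{1/3}$ and by no more. No sampling plan fixed in advance gains more than a constant factor. The saving is largest in dimension three, where each of about $\ln n$ scales contributes equally to the adaptive rate.

Two questions remain open. We do not know whether the term $\varepsilon^{-1}\ln^2n$ in Theorem 1 can be removed. We have also not shown that the optimal rate can be reached in polynomial time.

## Appendix A: Standard Sampling Method (SSM)

**Theorem 4.** *Whp, $M_{\rm std}(\varepsilon)\le Cn\kappa/\varepsilon^2$ for all $0<\varepsilon\le1$.*

**Proof.** We first count the inclusion-minimal WCDSs. Let $S$ be one, with skeleton $K$. For $u\in S\setminus K$, Lemma 1 shows that $S\setminus\{u\}$ is not dominating. So some vertex $y_u$ has $N[y_u]\cap S=\{u\}$.

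Let $U$ be the part of $S\setminus K$ in one cell. We claim that $U$ is 0-thin. This is clear if $|U|\le1$. Otherwise $y_u\ne u$, and we put $z_u=u+(y_u-u)/|y_u-u|$. For any other $x\in U$, the ball $B(x,1)$ contains $u$ but not $y_u$. By convexity it does not contain $z_u$. Hence every point of $U$ is at distance exactly 1 from $\{z_u:u\in U\}$.

By Lemma 4, there are at most $(n+1)^{4q}e^{Cq\kappa}\le e^{C\kappa}$ minimal WCDSs, and each has at most $C\kappa$ vertices. This order of size is attained. For a row $T$, every WCDS contained in $(V\setminus N[T])\cup\{t^+:t\in T\}$ includes all $|T|$ of these servers.

Take $m=\lceil\kappa/\varepsilon^2\rceil$ samples of every vertex, and let $\hat\mu$ be the vector of averages. Return a minimal WCDS $\hat S$ of least $\hat\mu$-weight. A variable $X\in[0,1]$ satisfies $\mathbb E\,e^{-\varepsilon X}\le\exp(-(\varepsilon-\varepsilon^2/2)\mathbb EX)$. So, for every fixed $S$,
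$$\mathbb E\exp\Big(\varepsilon m\big[(1-\varepsilon/2)\mu(S)-\hat\mu(S)\big]\Big)\le1.$$
Summing over the minimal WCDSs and using Jensen's inequality gives
$$(1-\varepsilon/2)\,\mathbb E\,\mu(\hat S)\le\mathbb E\,\hat\mu(\hat S)+\frac{C\kappa}{\varepsilon m}\le\mathrm{OPT}(\mu)+C\varepsilon.$$
Since $\mathrm{OPT}(\mu)\le5q$, the method is $C\varepsilon$-accurate. Replacing $\varepsilon$ by $\varepsilon/C$ proves the theorem. ∎
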